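# Minimum cuts under ordered norms and inverse min–max spanning tree problems under the ordered weighted Hamming distance

Claude

*Autonomous unpublished manuscript*

**Abstract** The sum-type and bottleneck-type Hamming distances are the two extreme ordered norms of the vector of modification costs. We show that the inverse min–max spanning tree problem is solvable in strongly polynomial time under every ordered norm, even with a fixed number of ordered-norm budgets. The core is an exact, strongly polynomial algorithm for the global minimum cut problem under an ordered norm. For an arbitrary monotone symmetric objective, both problems are solvable in time $m^{O(\log m)}$, where $m$ is the number of edges. Under the Exponential Time Hypothesis this is optimal up to the constant in the exponent, even for norms. For monotone symmetric norms we also give a randomized polynomial time $O(\log\log m)$-approximation and, for fixed $\varepsilon>0$, a randomized $(1+\varepsilon)$-approximation in time $m^{O(\log\log m)}$.

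**Keywords** Min–max spanning tree · Inverse problems · Hamming distance · Ordered norms · Minimum cut · Strongly polynomial algorithms

## 1 Introduction

Let $G=(V,E,c)$ be a connected graph with $n$ nodes, $m$ edges and edge costs $c$. Parallel edges are allowed. A spanning tree is a *min–max spanning tree* if its largest edge cost is as small as possible [1]. In the inverse problem we are given a spanning tree $T^0$ and, for each edge $e$, bounds $l_e,u_e\ge0$ and a weight $w_e\ge0$. A new cost vector $d$ is *feasible* if

(a) $T^0$ is a min–max spanning tree of $(V,E,d)$;

(b) $c_e-l_e\le d_e\le c_e+u_e$ for all $e\in E$.

Under the Hamming distance, changing edge $e$ costs $w_e$, whatever the size of the change. Put $\Omega(d)=\{e: d_e\ne c_e\}$, and for $F\subseteq E$ let $w[F]$ be the vector that equals $w$ on $F$ and zero elsewhere. The individual costs are aggregated by a function $f$, and we ask that

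(c) $f(w[\Omega(d)])$ is minimum.

Let $y^\downarrow_1\ge\dots\ge y^\downarrow_m$ be the entries of a vector $y\ge0$. For coefficients $a_1\ge\dots\ge a_m\ge0$, the *ordered norm* of $y$ is
$$\|y\|_a=\sum_{i=1}^m a_i\,y^\downarrow_i .$$
We call $\|w[\Omega(d)]\|_a$ the *ordered weighted Hamming distance*. Special cases are the sum, the maximum, and the sum $\operatorname{top}_k(y)$ of the $k$ largest entries. In the *mixed type* problem there are $q$ ordered norms, each with its own weight vector. The first is minimized and the others must respect given budgets. More generally, $f$ may be any *monotone symmetric* function, that is, a nondecreasing function of $y^\downarrow$.

Yang and Zhang [2] solved the inverse problem under the $l_1$ and $l_\infty$ norms, and Liu and Yao [3] solved it under the sum-type Hamming distance. Liu and Wang [4], whose paper is our starting point, treated the bottleneck-type distance and the two problems in which one of sum and bottleneck is minimized under a budget on the other. These are separate algorithms for separate objectives. It is natural to ask which ways of aggregating and budgeting the costs keep the problem polynomial.

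The question comes down to minimizing $f(w[C])$ over the cuts $C$ of a graph. We obtain the following answers, for the inverse problem and for this cut problem alike.

1. Every ordered norm can be minimized exactly in strongly polynomial time, with the coefficients as part of the input. The mixed type problem takes time $m^{O(q)}$ (Theorems 3.3 and 3.4).
2. Every monotone symmetric function can be minimized in time $m^{O(\log m)}$ (Theorem 4.1). Under the Exponential Time Hypothesis (ETH), time $m^{o(\log m)}$ is impossible for a weighted maximum of the norms $\operatorname{top}_k$. It is also impossible for $\sum_i a_iy_i^\downarrow$ when $a\ge0$ need not be nonincreasing (Theorem 4.2).
3. Every monotone symmetric norm can be approximated by randomized algorithms, within $O(\log\log m)$ in polynomial time, and within any fixed factor $1+\varepsilon$ in time $m^{O(\log\log m)}$ (Theorem 5.2).

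Ordered norms are the nonnegative combinations of the norms $\operatorname{top}_k$. So weighted sums of these norms are polynomial, while under ETH their weighted maxima need quasi-polynomial time.

Ordered objectives have been studied for many problems. Punnen and Aneja [5] reduced the minimization of $\operatorname{top}_k$ to linear optimization by guessing a threshold. With one threshold for each distinct coefficient, this approach is polynomial when the number of distinct coefficients is fixed; see Puerto et al. [6]. For arbitrary coefficients, guessing rounded thresholds gives approximation algorithms; see Chakrabarty and Swamy [7] and Chen et al. [8]. For general monotone symmetric norms, Chen et al. [8] obtained an $O(\log m)$-approximation whenever the linear problem is solvable, and an $O(\log\log m)$-approximation for $s$–$t$ paths. To our knowledge, no exact polynomial algorithm was known for global cuts under arbitrary ordered norms, and $O(\log m)$ was the best polynomial time ratio under general symmetric norms.

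Armon and Zwick [9] solved the global cut problem with a fixed number $r$ of linear criteria by adding the normalized criteria and listing near-minimum cuts. We use this idea throughout. Beideman et al. [10] bounded the number of Pareto-optimal cuts by $O(n^{3r-1})$. In Sect. 5 we show that if $r$ linear budgets can be met, then they can be met within a factor $1+\varepsilon$ in randomized time $(r/\varepsilon)^{O(r)}m^{O(1)}$. That proof adapts the scheme of Lokshtanov et al. [11] for minimum $k$-cut.

The set function $F\mapsto\|w[F]\|_a$ is submodular, so our cut problem is a global version of the cooperative cut problem of Jegelka and Bilmes [12]. Submodularity alone does not give a polynomial algorithm. Jaffke et al. [13] proved a quasi-polynomial lower bound under ETH for global label cut, whose objective is a sum of concave functions of disjoint edge sets. We show that sums over *nested* edge sets are polynomial.

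Section 2 reduces the inverse problem to cut problems. Sections 3, 4 and 5 prove the three results in order, and Sect. 6 lists some remaining questions.

We write $x(F)=\sum_{e\in F}x_e$. A *cut* is a set $\delta(S)$ of all edges leaving a nonempty proper node set $S$. Logarithms have base 2, and we assume $m\ge4$. When the edges are numbered $e_1,\dots,e_m$, we write $x_i$ for $x_{e_i}$ and put
$$F(t)=|F\cap\{e_1,\dots,e_t\}| .$$

## 2 Preliminary results

We use the standard optimality condition [4, Lemma 2.1].

**Lemma 2.1** *A spanning tree $T$ is a min–max spanning tree under $d$ if and only if there is a cut all of whose edges have cost at least $\max_{e\in T}d_e$.*

The threshold reduction below is that of [3, 4], stated without reference to an objective. Let
$$p_0=\max_{e\in T^0}(c_e-l_e),\qquad P=\{p_0\}\cup\{c_e: e\in T^0,\ c_e\ge p_0\}.$$
Then $|P|\le n$. For $p\in P$ let $A_p=\{e\in T^0:c_e>p\}$. Let $G_p$ be obtained from $(V,\{e:c_e<p\})$ by contracting all edges with $c_e+u_e<p$ and deleting loops. No edge of $G_p$ lies in $A_p$.

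**Lemma 2.2**

(i) *If $p\in P$ and $C$ is a cut of $G_p$, then setting $d_e=p$ on $A_p\cup C$ and $d_e=c_e$ elsewhere gives a feasible vector with $\Omega(d)=A_p\cup C$.*

(ii) *If $d$ is feasible, then $\Omega(d)\supseteq A_p\cup C$ for some $p\in P$ and some cut $C$ of $G_p$.*

*Proof* (i) The bounds hold on $A_p$ because $p\ge p_0$, and on $C$ because its edges were not contracted. All edges of $T^0$ now cost at most $p$. The node partition defining $C$ gives a cut of $G$ whose edges now cost at least $p$. Apply Lemma 2.1.

(ii) Let $p'=\max_{e\in T^0}d_e\ge p_0$, and let $p$ be the largest element of $P$ not exceeding $p'$. If $e\in A_p$, then $c_e\in P$, so $c_e>p'\ge d_e$. Hence $A_p\subseteq\Omega(d)$.

Take a cut $\delta(S)$ of $G$ on which $d\ge p'$. Each of its edges with $c_e<p$ satisfies $c_e<p\le d_e\le c_e+u_e$. Such an edge is modified and is not contracted. So these edges form a cut of $G_p$ contained in $\Omega(d)$. □

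For monotone objectives and budgets it therefore suffices to search the sets $A_p\cup C$. If $G_p$ has one node, it has no cut. If it is disconnected, the empty cut is best. From now on $G'$ denotes a connected graph with at least two and at most $n$ nodes, whose edges belong to $E$.

We need two classical facts. If the minimum cut value $\lambda$ of $G'$ under $x\ge0$ is positive and $\alpha$ is a positive integer, then at most $n^{2\alpha}$ cuts have value at most $\alpha\lambda$ [14]. Moreover, the cuts can be listed in nondecreasing order of value with strongly polynomial delay [15]. Together they give the following.

**Lemma 2.3** *The $n^{2\alpha}$ cheapest cuts of $G'$ under $x\ge0$ (all cuts, if there are fewer) can be listed in time $n^{2\alpha}m^{O(1)}$. If the minimum cut value $\lambda$ is positive, this list contains every cut of value at most $\alpha\lambda$.*

## 3 Problems under the ordered weighted Hamming distance

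Call a set function $g$ on $E$ *chain-concave* if, for some numbering of $E$,
$$g(F)=\sum_{t=1}^m\psi_t(F(t)), \tag{1}$$
where each $\psi_t$ is nondecreasing and concave on $\{0,\dots,m+1\}$. The numbering and the tables of the $\psi_t$ are given.

**Lemma 3.1** *For every ordered norm, weight vector $w\ge0$ and set $A\subseteq E$, there is a chain-concave $g$ with $g(F)=\|w[A\cup F]\|_a$ for all $F\subseteq E\setminus A$.*

*Proof* Number the edges so that $w_1\ge\dots\ge w_m$, and put $w_{m+1}=0$. The function $\varphi(k)=a_1+\dots+a_{\min(k,m)}$ is nondecreasing and concave. Summation by parts gives, for every $Y\subseteq E$,
$$\sum_{t=1}^m(w_t-w_{t+1})\varphi(Y(t))=\sum_{e_t\in Y}w_t\,a_{Y(t)}=\|w[Y]\|_a .$$
Take $\psi_t(k)=(w_t-w_{t+1})\varphi(A(t)+k)$. □

We want to replace $g$ by a linear function under which an optimal cut $C$ is nearly minimum. Such a function can be built from the positions of the 1st, 2nd, 4th, 8th, … edges of $C$. Guessing these positions would take $m^{O(\log m)}$ trials. Instead we guess only the order in which two events alternate: the count $C(t)$ doubles, or the linear coefficient halves. Positions accurate enough for our purpose can be *computed* from this information, which has $O(\log m)$ bits.

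Let $L=\lceil\log m\rceil$ and $J=\lfloor\log m\rfloor+1$. Put $k_0=0$ and $k_j=2^{j-1}$ for $1\le j\le J$, and define
$$\sigma(t,j)=\psi_t(k_j+1)-\psi_t(k_j).$$
These slopes are nonnegative and nonincreasing in $j$. A *code* consists of

- a positive number $\mu$ of the form $2^i\sigma(t,j)k_j$, with $0\le i\le L$;
- an index $h\in\{0,\dots,m\}$;
- pairs $(j_1,\ell_1),\dots,(j_r,\ell_r)$, where $0\le r\le4L$, $\ 0\le j_1\le\dots\le j_r\le J$ and $1\le\ell_1\le\dots\le\ell_r\le L-1$.

There are $2^{O(L)}$ nondecreasing sequences of length $O(L)$ over $O(L)$ values. So the number of codes is $m^{O(1)}$. Each code defines a vector $x$ as follows.

**Algorithm 1**

*Step 1* Set $x_i=1$ for $i\le h$, and set $b=h+1$.

*Step 2* For $\nu=1,\dots,r$, as long as $b\le m$, do the following. Find the smallest $b'\ge b$ such that
$$\sum_{t=b}^{b'}\sigma(t,j_\nu)\ge 2^{-\ell_\nu-2}\mu ,$$
and take $b'=m$ if there is none. Set $x_i=2^{-\ell_\nu}$ on the *block* $b\le i\le b'$, and then set $b=b'+1$.

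*Step 3* Set $x_i=2^{-L}$ for all remaining $i$.

Let $X(g)$ consist of the vectors produced from all codes, together with the indicator vectors of the $m+1$ prefixes of $E$. This set can be computed in strongly polynomial time.

**Lemma 3.2** *For every $C\subseteq E$ there is $x\in X(g)$ such that $x(C)\le17$, and $x(F)\ge1$ for every $F\subseteq E$ with $g(F)>g(C)$.*

*Proof* First we linearize $g$. Let $j(t)$ be the largest $j$ with $k_j\le C(t)$. Then $j(t)$ is nondecreasing in $t$, and $k_{j(t)}\le C(t)\le2k_{j(t)}$. Define
$$z_i=\sum_{t=i}^m\sigma(t,j(t)),\qquad \Lambda=\sum_{t=1}^m\sigma(t,j(t))\,k_{j(t)} .$$
The vector $z$ is nonnegative and nonincreasing, and $z(F)=\sum_t\sigma(t,j(t))F(t)$ for every $F$. In particular $z(C)\le2\Lambda$. Monotonicity and then concavity give
$$g(F)-g(C)\le\sum_{t=1}^m\bigl(\psi_t(F(t))-\psi_t(k_{j(t)})\bigr)\le z(F)-\Lambda .$$
So $g(F)>g(C)$ implies $z(F)>\Lambda$.

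If $\Lambda=0$, let $x$ be the indicator vector of the support of $z$, which is a prefix. Then $x(C)=0$, and $x(F)\ge1$ whenever $z(F)>0$. This settles the case.

Suppose $\Lambda>0$. The sum defining $\Lambda$ is at most $m$ times its largest term. Hence some admissible $\mu$ satisfies $\mu\le\Lambda<2\mu$. Put $\zeta=z/\mu$. Then $\zeta(C)<4$, and $g(F)>g(C)$ implies $\zeta(F)>1$. It suffices to find a code whose vector satisfies
$$\min(1,\zeta_i)\le x_i\le4\zeta_i+1/m\qquad(1\le i\le m). \tag{2}$$
Indeed, (2) gives $x(C)\le17$ and $x(F)\ge\min(1,\zeta(F))$.

Define the *level* $\ell(i)$ of an index $i$ by
$$\ell(i)=\begin{cases}0,&\text{if }\zeta_i>1/2,\\ \ell,&\text{if }2^{-\ell-1}<\zeta_i\le2^{-\ell}\text{ and }1\le\ell\le L-1,\\ L,&\text{if }\zeta_i\le2^{-L}.\end{cases}$$
Levels are nondecreasing in $i$. Let $h$ be the number of indices of level 0. We choose the pairs while running Algorithm 1: as long as $b\le m$ and $\ell(b)<L$, the next pair is $(j(b),\ell(b))$. Both coordinates of the pairs are then nondecreasing.

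Inequality (2) holds for the indices treated in Steps 1 and 3, since they have levels 0 and $L$, respectively. Now let $i$ lie in a block $[b,b']$ with pair $(j,\ell)$. Then $\zeta_i\le\zeta_b\le2^{-\ell}=x_i$. Since $j(t)\ge j$ for $t\ge b$, the choice of $b'$ gives
$$\zeta_i=\zeta_b-\frac1\mu\sum_{t=b}^{i-1}\sigma(t,j(t))\ \ge\ \zeta_b-\frac1\mu\sum_{t=b}^{i-1}\sigma(t,j)\ >\ 2^{-\ell-1}-2^{-\ell-2}=\frac{x_i}4 .$$
So (2) holds for all $i$.

It remains to show that at most $4L$ pairs are used. Suppose a block $[b,b']$ is followed by a block with the same pair $(j,\ell)$. Then $j(t)=j$ throughout $[b,b']$, and therefore
$$\zeta_{b'+1}=\zeta_b-\frac1\mu\sum_{t=b}^{b'}\sigma(t,j)\le\zeta_b-2^{-\ell-2}.$$
If three consecutive blocks had this pair, the third would start at an index where $\zeta\le2^{-\ell-1}$. That index has level greater than $\ell$, a contradiction. So each pair occurs at most twice. Since both coordinates are nondecreasing, there are at most $J+L-1\le2L$ distinct pairs. Thus $r\le4L$, and our choices form a code. □

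We can now solve the cut problem for several objectives at once. Let $g_1,\dots,g_q$ be chain-concave, each with its own numbering of $E$.

**Algorithm 2**

*Step 1* Compute $X(g_1),\dots,X(g_q)$, and put $\alpha=17q+1$.

*Step 2* For every choice of $x^i\in X(g_i)$, $1\le i\le q$, and of $k\in\{1,\dots,m\}$, form
$$x=x^1+\dots+x^q+\tfrac1k\mathbf 1$$
and list the $n^{2\alpha}$ cheapest cuts of $G'$ under $x$.

*Step 3* Output the union $\mathcal L$ of these lists.

**Theorem 3.3** *Algorithm 2 runs in time $m^{O(q)}$ and is strongly polynomial for fixed $q$. For every cut $C'$ of $G'$, there is $C\in\mathcal L$ with $g_i(C)\le g_i(C')$ for all $i$. In particular, a cut minimizing a given ordered norm can be found in strongly polynomial time.*

*Proof* The time bound follows from Lemma 2.3 and $|X(g_i)|=m^{O(1)}$.

Among the cuts $C$ with $g_i(C)\le g_i(C')$ for all $i$, choose one with the fewest edges. Take $k=|C|$, and take $x^i$ from Lemma 3.2 applied to $g_i$ and $C$. Then $x(C)\le\alpha$.

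Let $F$ be any cut. If $g_i(F)>g_i(C)$ for some $i$, then $x(F)\ge x^i(F)\ge1$. Otherwise $|F|\ge k$ by the choice of $C$, and again $x(F)\ge1$. So the minimum cut value is at least 1, and Lemma 2.3 gives $C\in\mathcal L$. The last assertion follows from Lemma 3.1 with $A=\emptyset$. □

**Theorem 3.4** *The inverse min–max spanning tree problem under the ordered weighted Hamming distance is solvable in strongly polynomial time. For $q$ ordered norms, each with its own weight vector, one can find in time $m^{O(q)}$ a feasible $d$ for every Pareto-optimal vector of the $q$ values. In particular, the mixed type problem is strongly polynomial for every fixed $q$.*

*Proof* For each $p\in P$, apply Lemma 3.1 with $A=A_p$ to each norm, and run Algorithm 2 on $G_p$. If $G_p$ is disconnected use the empty cut, and if it has one node skip it. Turn each listed cut into a feasible vector by Lemma 2.2(i).

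By Lemma 2.2(ii) and Theorem 3.3, every feasible vector is matched or improved in all $q$ norms by a listed one. Scanning the list gives the Pareto-optimal values, and either solves the mixed type problem or shows that it is infeasible. □

Polynomial solvability of the linear problem is not enough for such a result, as $s$–$t$ cuts show.

**Proposition 3.5** *Minimizing an ordered norm over the $s$–$t$ cuts of a graph is strongly NP-hard, even for $a_i=m+1-i$.*

*Proof* Take a Max-Cut instance without isolated nodes. For each of its nodes $v$, create a path $s,v,t$ whose two *links* are bundles of parallel edges.

For its $h$th edge $uv$, use two *slots* $\gamma=2h-1$ and $\gamma=2h$. In each slot, add two edges to each of the links $su,ut,sv,vt$. Their weights are either $(3\gamma,3\gamma)$ or the *spread* pair $(3\gamma+1,3\gamma-1)$. The spread pairs go to $su$ and $vt$ in the first slot, and to $ut$ and $sv$ in the second.

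An $s$–$t$ cut takes one link from each path. So each slot fills four fixed consecutive positions of the sorted weight vector. Compared with no spread pair, one spread pair in a slot adds 3 to the norm, and two add 4. The two slots of $uv$ therefore add $3+3$ if $u$ and $v$ are on the same side, and $4+0$ otherwise. The norm is thus a constant minus twice the Max-Cut value of the partition. □

## 4 Problems under general symmetric objectives

Now let $f$ be any monotone symmetric function, given by a value oracle. We allow the value $+\infty$, so $f$ can encode any number of monotone symmetric budgets on $w[\Omega(d)]$.

**Theorem 4.1** *A cut minimizing $f(w[C])$, and an optimal solution of the inverse problem under $f$, can be found with $m^{O(\log m)}$ operations and oracle calls.*

*Proof* Number the edges so that $w_1\ge\dots\ge w_m$. Write $F\preceq C$ if $F(t)\le C(t)$ for all $t$. This is a partial order. If $F\preceq C$ and $A$ is disjoint from both sets, then $w[A\cup F]^\downarrow\le w[A\cup C]^\downarrow$ in every coordinate. By Lemma 2.2, it is enough to list all $\preceq$-minimal cuts of a graph $G'$.

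Let $C$ be such a cut, and put
$$\alpha=\lfloor\log(m+1)\rfloor,\qquad x_t=2^{-\lfloor\log(C(t)+1)\rfloor}.$$
Then $x$ is positive and nonincreasing, and
$$x(C)=\sum_{i=1}^{|C|}2^{-\lfloor\log(i+1)\rfloor}\le\alpha .$$
Every other cut $F$ has $F(t)\ge C(t)+1$ for some $t$, and so $x(F)\ge(C(t)+1)x_t\ge1$. Hence $x(C)$ is at most $\alpha$ times the minimum cut value.

There are at most $(m+1)^\alpha$ nonincreasing vectors with entries in $\{1,\frac12,\dots,2^{-\alpha}\}$. Apply Lemma 2.3 to each of them. □

We next show that the logarithm in the exponent is necessary. By the sparsification lemma [16], ETH implies that 3-SAT with $\nu$ clauses cannot be decided in time $2^{o(\nu)}$.

**Theorem 4.2** *Assume ETH. Neither the cut problem nor the inverse problem can be solved in time $m^{o(\log m)}$ for either of the following classes of objectives:*

(i) *the norms $f(y)=\max_i\operatorname{top}_i(y)/M_i$, even if all $w_e$ and $M_i$ are polynomially bounded positive integers;*

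(ii) *the functions $f(y)=\sum_ia_iy_i^\downarrow$ with arbitrary $a_i\ge0$.*

*For the inverse problem this holds even on simple series–parallel graphs.*

*Proof* We first pass from 3-SAT to a packing problem. Split the $\nu$ clauses evenly into $k=\lceil\sqrt\nu\,\rceil\ge2$ groups. For each pair of groups $j<j'$ and each variable $v$, create two elements $(j,j',v,0)$ and $(j,j',v,1)$. Number all elements $1,\dots,D$, where $D=\nu^{O(1)}$.

For each assignment to the variables of group $j$ that satisfies its clauses, form a set as follows. If $v$ receives the value $\beta$, include $(j,j',v,\beta)$ for all $j'>j$, and $(j',j,v,1-\beta)$ for all $j'<j$. These sets form a family $\mathcal Z_j$ of size $2^{O(\sqrt\nu)}$, which we may assume is nonempty. Sets from different families are disjoint exactly when their assignments agree on all common variables. So the formula is satisfiable if and only if there are pairwise disjoint sets $Z_1\in\mathcal Z_1,\dots,Z_k\in\mathcal Z_k$.

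*The graph.* Let $R\ge3$ be an integer to be chosen, and put
$$W_j=R^{\,k+1-j}(3D+1)\qquad(1\le j\le k+1).$$
Join two nodes $s,t$ by $k$ internally disjoint paths. Path $j$ has one link for each $Z\in\mathcal Z_j$. This link is a bundle of parallel edges, consisting of

- $9^j$ *guard* edges of weight $W_j$;
- for each element $\gamma\in\{1,\dots,D\}$, two edges of weights $(3\gamma+1,3\gamma-1)$ if $\gamma\in Z$, and of weights $(3\gamma,3\gamma)$ otherwise.

The resulting graph $G'$ has $2^{O(\sqrt\nu)}$ edges. Choosing one link from each path gives a cut, which we call a *transversal*. A cut meets all paths in numbers of links of the same parity. Hence every other cut contains two links of one path.

The sorted weight vector of a transversal starts with $9^j$ copies of $W_j$ for $j=1,\dots,k$. Then comes a segment of length $2k$ for each $\gamma=D,\dots,1$. If $\gamma$ lies in $N_\gamma$ of the chosen sets, its segment has $N_\gamma$ entries $3\gamma+1$, then $2k-2N_\gamma$ entries $3\gamma$, and then $N_\gamma$ entries $3\gamma-1$. The sum of the segment does not depend on $N_\gamma$.

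*Case (i).* Take $R=3$. Let $b$ be the vector of the shape just described with all $N_\gamma=1$, padded with zeros, and put $M_i=\operatorname{top}_i(b)$. All numbers are polynomial in the size of $G'$.

The weight vector $y$ of a transversal has $f(y)\le1$ if all $N_\gamma\le1$. If some $N_\gamma\ge2$, the partial sum ending at the second entry of that segment exceeds its budget.

If a cut contains two links of path $j$, its $2\cdot9^j$ largest weights sum to at least $2\cdot9^jW_j$. On the other hand,
$$M_{2\cdot9^j}\le\sum_{i\le j}9^iW_i+9^jW_{j+1}\le\Bigl(\frac32+\frac13\Bigr)9^jW_j<2\cdot9^jW_j .$$
So some cut has $f\le1$ exactly when the formula is satisfiable.

*Case (ii).* Put $n_j=9+\dots+9^j$, $\ M=k+\sum_{\gamma=1}^D3\gamma$ and $R=M+1$. Define
$$f(y)=\sum_{j=1}^k\frac{y^\downarrow_{n_j+1}}{W_{j+1}}+\sum_{\gamma=1}^D y^\downarrow_{n_k+2k(D-\gamma)+2}.$$
All numbers have $\nu^{O(1)}$ bits.

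For a transversal, the first sum lies in $(k-1,k]$. The term of $\gamma$ in the second sum is $3\gamma$ if $N_\gamma\le1$, and $3\gamma+1$ otherwise. So a transversal has $f\le M$ exactly when its sets are pairwise disjoint.

A cut with two links of path $j$ has $2\cdot9^j>n_j$ edges of weight $W_j$. Its value is therefore at least $W_j/W_{j+1}=R>M$.

*The inverse problem.* Subdivide each edge of $G'$, and give both halves cost 0 and the weight of the original edge. One half gets $l=0$, $u=1$, and the other gets $l=u=0$. Add an edge $st$ of cost 1 and weight 1 with $l=u=0$, and let $T^0$ be any spanning tree containing it. The new graph is simple and series–parallel.

Here $P=\{1\}$, $A_1=\emptyset$ and $G_1=G'$. Extend $f$ to the new dimension by padding $b$ or $a$ with zeros. By Lemma 2.2, the inverse problem has the same optimal value as the cut problem.

In every case $\log m=O(\sqrt\nu)$, so a running time of $m^{o(\log m)}$ would be $2^{o(\nu)}$. □

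Class (i) has a direct reading in terms of [4]. The mixed problems there involve $\operatorname{top}_1$ and $\operatorname{top}_m$. By Theorem 3.4, budgets on any fixed number of the $\operatorname{top}_i$ can be handled in polynomial time. With budgets on all of them, deciding feasibility takes time $m^{\Theta(\log m)}$ under ETH.

## 5 Approximation under symmetric norms

We first treat cuts with linear budgets. In this section the data are rational, and running times omit a polynomial factor in their bit length.

We use the following result of Lokshtanov et al. [11, Theorem 4.1]. Given a connected multigraph and an integer $s$, one can compute in polynomial time a rooted tree decomposition with these properties.

(D1) Every *adhesion*, that is, the intersection of a bag with its parent, has at most $s$ nodes.

(D2) For every bag and every cut with at most $s$ edges, one side of the cut contains at most $(s+1)^5$ nodes of the bag.

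(D3) For a bag with nonempty adhesion, consider the nodes that occur in it or below it but not in its adhesion. They induce a connected subgraph, and their neighborhood is exactly the adhesion.

**Theorem 5.1** *Let $v^1,\dots,v^r\ge0$ be cost vectors on $G'$, and let $0<\varepsilon\le1/2$. Suppose some cut $C$ has $v^j(C)\le1$ for all $j$. Then a randomized algorithm finds, in time $(r/\varepsilon)^{O(r)}m^{O(1)}$ and with probability at least $1/2$, a cut $F$ with $v^j(F)\le1+\varepsilon$ for all $j$.*

*Proof* Let $x=v^1+\dots+v^r$. If the minimum cut under $x$ has value at most 1, output it. So assume that every cut has $x$-value greater than 1.

*Rounding.* Put $\eta=\varepsilon/3$ and $\rho=\lceil24r\eta^{-2}\ln n\rceil$. Round each number $\rho v^j_e$ independently to an adjacent integer $\hat v^j_e$, preserving its expectation. Let $\beta(F)=\max(1,v^1(F),\dots,v^r(F))$. By the Chernoff bound, the inequality
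$$|\hat v^j(F)-\rho v^j(F)|\le\eta\rho\beta(F) \tag{3}$$
fails for given $F$ and $j$ with probability at most $2n^{-8r\beta(F)}$.

For an integer $i\ge1$, a cut with $i\le\beta(F)<i+1$ has $x(F)\le2ri$. There are at most $n^{4ri}$ such cuts. So (3) holds for all cuts and all $j$, except with probability at most $\sum_{i\ge1}2rn^{-4ri}\le2/15$. Assume that it holds.

Call a cut *light* if $\hat v^j(F)\le(1+\eta)\rho$ for all $j$. By (3), $C$ is light, and every light cut has
$$\beta(F)\le\frac{1+\eta}{1-\eta}\le1+\varepsilon .$$
So it suffices to find a light cut.

Delete the edges on which all $\hat v^j$ vanish, and call the result $G''$. If $G''$ is disconnected, any component gives a light cut. Otherwise the edges of $C$ in $G''$ contain an inclusion-minimal cut of $G''$. Let $S$ be one of its sides. Both $S$ and its complement are connected in $G''$, and at most $s=2r\rho$ edges of $G''$ leave $S$. The cut $\delta(S)$ of $G'$ is light, so $x(\delta(S))\le2r$.

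*Ordering the nodes.* We use tree packing as in Karger [17]. By the theorem of Tutte and Nash-Williams, the capacities $x$ admit a fractional packing of spanning trees of $G'$ of value at least $1/2$. A maximum packing, with polynomially many trees, can be computed in polynomial time [18]. By averaging, one of its trees has at most $4r$ edges in $\delta(S)$. We try all the trees.

Order the nodes by a depth-first traversal of this tree. The traversal crosses $\delta(S)$ at most $8r$ times. So each side of the cut is a union of at most $4r+1$ intervals of the order.

*Candidates for a bag.* Compute the decomposition of $G''$ with parameter $s$, and put $Q=(s+1)^5$. Fix a bag $B$. Its *torso* is the subgraph induced by $B$, with each adhesion between $B$ and its parent or a child made into a clique. By (D2), one of $B\cap S$ and $B\setminus S$ has at most $Q$ nodes. Call it $Z$, and suppose it is nonempty.

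A path that leaves $B$ returns through the same adhesion. Since both sides of the cut are connected, $Z$ is connected in the torso.

If the adhesion of a child meets both sides of the cut, then (D3) gives a cut edge incident with the connected set of that child. These edges are distinct for distinct children. Counting the parent as well, at most $s+1$ adhesions at $B$ meet both sides. A torso neighbor of $Z$ outside $Z$ is an end of a cut edge or lies in such an adhesion. So every node of $Z$ has at most $\Delta=Q+s+s(s+1)$ neighbors in the torso.

In the order induced on $B$, the set $Z$ consists of at most $4r+1$ maximal intervals, each with at most $Q$ nodes. It can therefore be generated as follows. Choose a node and its interval. Then repeatedly choose a node already generated, one of its at most $\Delta$ neighbors, and the interval of that neighbor. Each interval has at most $Q^2$ possibilities.

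This gives a list of $O\bigl(n(Q^3\Delta)^{4r+1}\bigr)$ sets. Add the empty set and the complements in $B$ of all listed sets, and call these the *candidates* for $B$. The set $B\cap S$ is a candidate.

*Dynamic programming.* Assign each edge of $G''$ to one bag containing both its ends. For each bag and each of its candidates, consider all ways of choosing candidates for the bags below it that agree on adhesions. Each such choice assigns a side to every node of the subtree. Record which sides are used, and record the vector of $\hat v^j$-values of the cut edges assigned to the subtree. Discard vectors with an entry above $(1+\eta)\rho$.

At most $(2\rho+1)^r$ vectors remain. The tables are computed from the leaves upward, merging the children one at a time. An entry at the root that uses both sides yields a light cut, and $S$ shows that such an entry exists.

The time is $(r\rho)^{O(r)}m^{O(1)}$. Since $(\ln n)^N\le N!\,n$ for every positive integer $N$, this is $(r/\varepsilon)^{O(r)}m^{O(1)}$. □

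The passage from a norm to logarithmically many budgets follows [7, 8]. We use the majorization inequality [8, Lemma 3.2]: if $\operatorname{top}_k(y)\le\theta\operatorname{top}_k(y')$ for all $k$, then $f(y)\le\theta f(y')$ for every monotone symmetric norm $f$.

**Theorem 5.2** *Let $f$ be a monotone symmetric norm given by a value oracle. For the cut problem, and for feasible instances of the inverse problem, randomized algorithms find with probability at least $1/2$*

(i) *a $(1+\varepsilon)$-approximate solution in time $m^{O(\varepsilon^{-1}\log(\varepsilon^{-1}\log m))}$, for $0<\varepsilon\le1/2$;*

(ii) *an $O(\log\log m)$-approximate solution in polynomial time.*

*Proof* Let $A\cup C$ be an optimal set, where $A=A_p$ and $C$ is a cut of a connected graph $G'=G_p$. For the cut problem take $A=\emptyset$. We try all values of $p$ and of the quantities guessed below, and return the best solution found.

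Guess the largest weight $W$ in $C$. If $W=0$, a minimum cut under $w$ is optimal. Otherwise let $R=O(\varepsilon^{-1}\log(m/\varepsilon))$ be the least integer with $(1+\varepsilon)^{-R}\le\varepsilon/m$, and put
$$K_j=\{e\in E(G'):w_e>W(1+\varepsilon)^{-j}\}\qquad(0\le j\le R).$$
Guess $b_j$, which is 0 if $C\cap K_j=\emptyset$, and otherwise is the least power of $1+\varepsilon$ not below $|C\cap K_j|$. This sequence is nondecreasing and each term has $O(R)$ possible values. So there are $2^{O(R)}$ guesses.

Fix an integer $\kappa\ge1$. Define a cost vector for each $j$. It vanishes outside $K_j$, and on $K_j$ it equals $1/b_j$, or $2\kappa$ if $b_j=0$. Divide these vectors into $r=\lceil(R+1)/\kappa\rceil$ groups of size at most $\kappa$. Apply Theorem 5.1 to the group sums divided by $\kappa$. The cut $C$ meets these budgets, so with probability at least $1/2$ we obtain a cut $F$ with
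$$|F\cap K_j|\le\kappa(1+\varepsilon)^2|C\cap K_j|\qquad(0\le j\le R). \tag{4}$$
In particular $F\cap K_0=\emptyset$.

Let $F'=F\cap K_R$, and let $N(Y,\tau)$ be the number of edges of $Y$ with weight greater than $\tau$. Suppose $F'$ has edges of weight greater than $(1+\varepsilon)\tau$, and let $K_j$ be the first set containing all of them. Then $j\ge1$, and one of them has weight at most $W(1+\varepsilon)^{1-j}$. So every edge of $K_j$ has weight greater than $\tau$. By (4), for all $\tau\ge0$,
$$N(A\cup F',(1+\varepsilon)\tau)\le\kappa(1+\varepsilon)^2N(A\cup C,\tau).$$
Now $\operatorname{top}_k(w[Y])=\int_0^\infty\min(k,N(Y,\tau))\,d\tau$ for every $Y$, and $w(F\setminus F')\le\varepsilon W$. Hence for every $k$,
$$\operatorname{top}_k(w[A\cup F])\le\bigl(\kappa(1+\varepsilon)^3+\varepsilon\bigr)\operatorname{top}_k(w[A\cup C]).$$
By majorization, the approximation ratio is at most $\kappa(1+6\varepsilon)$. The total time is $2^{O(R)}(r/\varepsilon)^{O(r)}m^{O(1)}$.

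For (i), take $\kappa=1$ and replace $\varepsilon$ by $\varepsilon/6$. For (ii), take $\varepsilon=1/2$ and $\kappa=\lceil\log\log m\rceil$. Then $R=O(\log m)$ and $r\log r=O(\log m)$, so the time is polynomial. □

## 6 Concluding remarks

The strongly polynomial solvability shown by Liu and Wang for sum and bottleneck objectives extends to all ordered norms, and to any fixed number of budgets of this kind. Under ETH it does not extend to all symmetric norms, whose exact complexity is $m^{\Theta(\log m)}$. Lemma 3.2 does not involve graphs. The proof of Theorem 3.3 therefore applies to any family of nonempty sets whose members within any fixed factor of a positive linear minimum can be listed in polynomial time.

Two questions remain. First, our polynomial has high degree: for one norm, Algorithm 2 lists up to $n^{36}$ cuts for each vector. A practical algorithm would need further ideas. Second, we do not know whether arbitrary monotone symmetric norms admit a polynomial time approximation scheme, or even a constant ratio in polynomial time. Theorem 4.2(i) excludes a fully polynomial scheme under ETH, because its gap is inverse polynomial.
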